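# A short proof of group recovery in functional partially linear regression models

Claude

*Autonomous unpublished manuscript*

**Summary:** Wang, Sun and Wang (2023) study a K-means type estimator for functional regression with $N$ families of $T$ observations and latent groups. Their main theorem bounds the probability of a classification error and the distance to the estimator that knows the groups. We give a short argument that needs no perturbation theory for eigenfunctions and no matrix inversion. Under their assumptions, which include bounded parameter sets and $2r$ moments, it proves the classification bound for all $N$, with a smaller remainder. When $N=O(T^{r-1})$, it shows that the two estimators are equal with probability tending to one. The published distance bound carries no such restriction, but we show that the restriction is necessary if the fixed effects are compared in the maximum norm or the Euclidean norm. For unrestricted $N$, we recover the published rate for the scalar coefficients and for each fixed principal component coefficient, assuming identifiability and convex parameter sets with interior true values.

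**Key words:** Exact recovery; Functional data analysis; K-means; Latent structure; Oracle property.

## 1. Introduction

Latent group models describe a heterogeneous population by a few regression functions. Inference in these models usually rests on an oracle property: the groups are estimated so accurately that they can be treated as known.

For scalar covariates, Bonhomme and Manresa (2015) established this property for least squares. They compare the fit with the truth, match estimated labels to true ones, and then examine the assignment of a single unit. Liu et al. (2020) treated M-estimators by uniform approximation of the individual criteria. Dzemski and Okui (2020) allowed some units to be misclassified and bounded their contribution separately. Nishi (2025) allowed small groups. These results concern a fixed number of regressors and light tails, and the regression results use rank conditions. For a functional covariate, the number $m$ of principal components diverges and the smallest eigenvalue of the design tends to zero (Hall and Horowitz, 2007).

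Wang, Sun and Wang (2023), hereafter WSW, treated the functional case. Put $n=NT$ and
$$a(n;r)=T^{1-r}+(\log n)^r m^{3r}n^{-r}.$$
Their Theorem 2 makes two assertions.

* **Equivalence.** The estimator is within $O_p\{a(n;r)\}$ of the infeasible estimator that uses the true groups.
* **Recovery.** The probability that some family is misclassified is $o(1)+o\{Na(n;r)\}$.

Their route passes through consistency of the $m$ fitted coefficients and through error bounds for the principal components, which produce the second term of $a(n;r)$. The details are in a web appendix that we could not consult, so our comparison rests on their main text.

In this paper, we keep the outline of Bonhomme and Manresa (2015) but never consider the coefficients. The loss of a family is a quadratic form in its second moment operator. A single number, the distance of that operator from its expectation, therefore controls the loss over all bounded slopes, including those built from estimated eigenfunctions. Matching labels requires only a seminorm, so no rank condition is needed. The whole proof consists of one tail bound and three short steps. Dimension-free analysis of K-means in Hilbert spaces has a precedent in Biau, Devroye and Lugosi (2008).

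The argument gives recovery in full, and equivalence in every norm when $N=O(T^{r-1})$. WSW do not name the norms in their equivalence statement. In the distances of their consistency theorem, the statement is false without a growth restriction, and we show that $N=O(T^{r-1})$ is exactly the restriction needed.

Section 2 states the main result. Section 3 treats larger $N$, and Section 4 concludes. Appendix A contains the complete proof of the main result. Appendix B proves the results of Section 3.

## 2. The model and the main result

### 2.1 *Model and estimation method*

For $i=1,\ldots,N$ and $j=1,\ldots,T$, let
$$y_{ij}=\alpha_i^0+z_{ij}'\gamma^0+\langle x_{ij},\beta^0_{g_i^0}\rangle+\epsilon_{ij},\tag{1}$$
where $z_{ij}\in\mathbb R^d$, $x_{ij}\in L^2(I)$ and $g_i^0\in\{1,\ldots,G\}$. The number of groups $G\ge2$ is fixed and known. As is implicit in WSW, the triples $(z_{ij},x_{ij},\epsilon_{ij})$ have the law of a generic $(z,x,\epsilon)$, and $\epsilon$ is centered and uncorrelated with $(z,x)$. Like them, we take $Ex=0$.

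The covariance operator $K$ of $x$ has eigenvalues $\kappa_1>\kappa_2>\cdots>0$ and an orthonormal basis of eigenfunctions $\phi_k$. Write $f_k=\langle x,\phi_k\rangle$. The pooled sample covariance operator $\hat K$ has eigenpairs $(\hat\kappa_k,\hat\phi_k)$, and $\hat P$ is the projection onto $\hat V=\mathrm{span}(\hat\phi_1,\ldots,\hat\phi_m)$. With $w=(z,x)$ and $\theta=(\gamma,\beta)$, the loss of family $i$ is
$$\ell_i(\alpha,\theta)=T^{-1}\sum_{j=1}^T(y_{ij}-\alpha-\langle w_{ij},\theta\rangle)^2 .$$

Write $\theta_g=(\gamma,\beta_g)$. The estimator, denoted by hats, is a global minimizer of
$$N^{-1}\sum_{i=1}^N\ell_i(\alpha_i,\theta_{g_i})\tag{2}$$
over $\alpha_i\in\mathcal A$, $\gamma\in\Gamma$, $\beta_g\in\hat P\Xi$ and all memberships $g_i$. The infeasible estimator, denoted by tildes, minimizes (2) with $g_i=g_i^0$. The minima are taken to be attained, and ties are broken alike in the two problems. The coefficients $b_{gk}=\langle\beta_g,\hat\phi_k\rangle$, $k\le m$, form the vectors $\mathbf b_g$, which are collected in $\mathbf B$.

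### 2.2 *Large sample theory*

All limits are taken as $N,T\to\infty$. Let $N_g$ be the size of group $g$. The assumptions are those of WSW.

(**A1**) The sets $\mathcal A\subset\mathbb R$, $\Gamma\subset\mathbb R^d$ and $\Xi\subset L^2(I)$ are bounded and contain the true values.

(**A2**) All observations are independent.

(**A3**) For some $r\ge2$, $E(\|x\|^{2r}+\|z\|^{2r}+|\epsilon|^{2r})<\infty$ and $E|f_k|^{2r}\le C\kappa_k^r$.

(**A4**) For some $\chi>1$ and $\nu>\chi/2+1$, we have $\kappa_k\asymp k^{-\chi}$, $|\langle\beta_g^0,\phi_k\rangle|\le Ck^{-\nu}$ and $m\asymp n^{1/(\chi+2\nu)}$.

(**A5**) Each proportion $N_g/N$ has a positive limit.

(**A6**) $D^2=\min_{g\ne h}\langle\beta_g^0-\beta_h^0,K(\beta_g^0-\beta_h^0)\rangle>0$.

**THEOREM 1:** *Under (A1)–(A6), the estimated groups can be labeled so that the following hold.*

*(i) If $N=O(T^{r-1})$, then with probability tending to one,*
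$$(\hat{\boldsymbol\alpha},\hat\gamma,\hat{\mathbf B})=(\tilde{\boldsymbol\alpha},\tilde\gamma,\tilde{\mathbf B}).$$

*(ii) For any growth of $N$,*
$$P(\hat g_i\ne g_i^0\text{ for some }i)=o(1)+o(NT^{1-r}).$$

Since $T^{1-r}\le a(n;r)$, part (ii) contains the recovery assertion. Part (i) gives equivalence in every norm. Its condition holds whenever $Na(n;r)$ is bounded, and hence whenever the recovery bound is informative.

*Remark:* The proof uses (A4) only to ensure that $m\to\infty$, and it does not use the bounds on the scores in (A3). The second term of $a(n;r)$ never arises.

## 3. Panels with many families

### 3.1 *Rates in the presence of misclassification*

When $N/T^{r-1}$ is unbounded, some families may be misclassified, and a bound on $\hat\gamma-\tilde\gamma$ requires $\gamma$ to be identified. For instance, $z=0$ is compatible with (A1)–(A6). We use the identification condition (A7) of WSW. We also add (A8), which permits first order conditions.

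(**A7**) We have $z=\Psi^*x+\tilde z$, where $\Psi:\mathbb R^d\to L^2(I)$ is linear, $\tilde z$ is uncorrelated with $x$, and $\Sigma=\mathrm{cov}(\tilde z)$ is positive definite.

(**A8**) The sets in (A1) are convex and contain balls of a fixed radius $c_0>0$ about the true values.

**THEOREM 2:** *Under (A1)–(A8), for any growth of $N$ and every $g$,*

*(i) $\hat\gamma-\tilde\gamma=o_p(T^{1-r})$, and $\hat b_{gk}-\tilde b_{gk}=o_p(T^{1-r})$ for each fixed $k$;*

*(ii) $\|\hat{\mathbf b}_g-\tilde{\mathbf b}_g\|=o_p(m^{(\chi+1)/2}T^{1-r})$;*

*(iii) $N^{-1}\sum_i|\hat\alpha_i-\tilde\alpha_i|=o_p\{(1+m/T)^{1/2}T^{1-r}\}$.*

These bounds suffice for the use that WSW make of equivalence in their Corollary 1, as part (ii) of the next result shows.

**COROLLARY 1:** *Suppose that (A1)–(A8) hold.*

*(i) If $N=O(T^{r-1})$, then $\max_i|\hat\alpha_i-\alpha_i^0|$, $\|\hat\gamma-\gamma^0\|$ and $\|\hat\beta_g-\beta_g^0\|$ are $o_p(1)$.*

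*(ii) If $N/T^{2r-3}\to0$, then $\sqrt n(\hat\gamma-\tilde\gamma)=o_p(1)$ and $\|\hat\beta_g-\tilde\beta_g\|=o_p(n^{-(2\nu-1)/\{2(\chi+2\nu)\}})$.*

### 3.2 *Sharpness of the growth condition*

WSW measure the fixed effects in the maximum norm and $\mathbf B$ in the Hausdorff distance $d_H$. In these distances, their equivalence statement fails for both parameters.

**PROPOSITION 1:** *Fix $r\ge2$. In each case below there is a model satisfying (A1)–(A8) and $E(\epsilon\mid z,x)=0$ with the stated property.*

*(i) For any given sequence $(N,T)$ with $N/T^{r-1}$ unbounded, $\max_i|\hat\alpha_i-\tilde\alpha_i|$ is not $O_p\{a(n;r)\}$.*

*(ii) For $N=\lceil T^{2r}\rceil$, $d_H(\hat{\mathbf B},\tilde{\mathbf B})$ is not $O_p\{a(n;r)\}$.*

*(iii) For sufficiently fast growth of $N$, neither $\max_i|\hat\alpha_i-\tilde\alpha_i|$ nor $\max_i|\hat\alpha_i-\alpha_i^0|$ is $o_p(1)$, although the errors are Gaussian and independent of the covariates.*

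By part (i), Theorem 1 proves equivalence in these distances on exactly those sequences $(N,T)$ for which (A1)–(A6) imply it. The first two examples have heteroscedastic errors, which the assumptions allow. The third shows that a growth restriction is needed even for independent errors.

## 4. Conclusion

Group recovery in model (1) follows from the concentration of one operator per family. The principal components matter only because they span a space that predicts well.

We have not determined the sharp growth condition for errors independent of the covariates. Nor have we decided whether the factor $(1+m/T)^{1/2}$ in Theorem 2(iii) is necessary. Like the theorem of WSW, our results concern global minimizers and not the output of an iterative algorithm.

## Appendix A. Proof of the main result

Positive constants $c,C$ may change from line to line. A bar denotes an average within a family. Operator norms are written $\|\cdot\|$ and Hilbert–Schmidt norms $\|\cdot\|_{HS}$.

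### A.1 *A tail bound*

We use Rosenthal's inequality (Pinelis, 1994, Theorem 4.1). For independent centered $Z_j$ in a separable Hilbert space and $p\ge2$,
$$E\Big\|\sum Z_j\Big\|^p\le C_p\Big\{\Big(\sum E\|Z_j\|^2\Big)^{p/2}+\sum E\|Z_j\|^p\Big\}.$$
The following lemma is a standard truncation bound of the type of Baum and Katz (1965).

**LEMMA 1:** *Let $X_1,\ldots,X_T$ be independent copies of a centered $X$ in a separable Hilbert space, with $E\|X\|^r<\infty$ and $r\ge2$. For fixed $\eta>0$,*
$$E\big(\|\bar X\|1\{\|\bar X\|>\eta\}\big)=o(T^{1-r}).$$
*The bound $O(T^{1-r})$ holds uniformly over laws with bounded $E\|X\|^r$.*

*Proof.* Write $\bar X=\bar X'+\bar X''$, where $\bar X'$ and $\bar X''$ are the centered averages of $X_j1\{\|X_j\|\le T\}$ and $X_j1\{\|X_j\|>T\}$. Considering which of the two has the larger norm gives
$$\|\bar X\|1\{\|\bar X\|>\eta\}\le2(2/\eta)^{2r-1}\|\bar X'\|^{2r}+2\|\bar X''\|.$$
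Apply Rosenthal's inequality to the first term and the triangle inequality to the second. The expectation is at most
$$CT^{-r}(E\|X\|^2)^r+CT^{1-r}E\{\|X\|^r\min(1,\|X\|/T)^r\}.$$
This gives the uniform bound, and dominated convergence gives the first claim. ∎

### A.2 *Proof of Theorem 1*

**Step 1: one number controls each family.** Put $v=(\epsilon,1,z,x)$ and
$$M=E(v\otimes v),\qquad M_i=T^{-1}\sum_jv_{ij}\otimes v_{ij},\qquad\Delta_i=\|M_i-M\|_{HS}.$$
Since $\|v\otimes v\|_{HS}=\|v\|^2$ has $r$ moments, we have $E\Delta_i^2=O(T^{-1})$. By Lemma 1, for each fixed $\eta>0$,
$$E(\Delta_i1\{\Delta_i>\eta\})=o(T^{1-r}).\tag{A.1}$$

Define the seminorm $|\theta|^2=\mathrm{var}\langle w,\theta\rangle$. We have $\ell_i(\alpha,\theta)=\langle t,M_it\rangle$ with $t=(1,\alpha_i^0-\alpha,\theta^0_{g_i^0}-\theta)$. By (A1), $\|t\|^2\le R$ for a constant $R$ and all feasible parameters. Replacing $M_i$ by $M$ gives, simultaneously for all these parameters,
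$$\Big|\ell_i(\alpha,\theta)-E\epsilon^2-\{\alpha-\alpha_i^0+(Ez)'(\gamma-\gamma^0)\}^2-|\theta-\theta^0_{g_i^0}|^2\Big|\le R\Delta_i.\tag{A.2}$$

**Step 2: every true slope has a fitted slope near it.** A variance calculation gives $\|\hat K-K\|=O_p(n^{-1/2})$. Weyl's inequality, $|\hat\kappa_k-\kappa_k|\le\|\hat K-K\|$, then yields
$$\|(\mathrm{Id}-\hat P)K\|\le\hat\kappa_{m+1}+\|\hat K-K\|\le\kappa_{m+1}+O_p(n^{-1/2})=o_p(1).\tag{A.3}$$
So the feasible points $\theta_g^*=(\gamma^0,\hat P\beta_g^0)$ satisfy
$$|\theta_g^*-\theta_g^0|^2\le\|(\mathrm{Id}-\hat P)K\|\,\|\beta_g^0\|^2=o_p(1).$$
Compare the minimizer of (2) with the choice $(\alpha_i^0,\theta_g^*,g_i^0)$. By (A.2),
$$N^{-1}\sum_i|\hat\theta_{\hat g_i}-\theta^0_{g_i^0}|^2\le\lambda:=\max_g|\theta_g^*-\theta_g^0|^2+2RN^{-1}\sum_i\Delta_i=o_p(1).$$
Each group $g$ therefore has a member whose fitted parameter is within $(\lambda N/N_g)^{1/2}$ of $\theta_g^0$.

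Let $\mathcal E$ be the event that all these radii are at most $D/3$. By (A5), $P(\mathcal E)\to1$. The points $\theta_g^0$ are at least $D$ apart, so on $\mathcal E$ the $G$ members just found carry distinct labels. After relabeling, on $\mathcal E$,
$$|\hat\theta_g-\theta_g^0|\le(\lambda N/N_g)^{1/2}\le D/3\qquad\text{for all }g.\tag{A.4}$$

**Step 3: a misclassified family has large $\Delta_i$.** On $\mathcal E$, suppose that $\hat g_i=h\ne g=g_i^0$. Then $|\hat\theta_h-\theta_g^0|\ge2D/3$. Changing the label of family $i$ to $g$ cannot lower its loss, and it leaves the term in braces in (A.2) unchanged. Hence
$$4D^2/9\le D^2/9+2R\Delta_i,\qquad\text{that is,}\qquad\Delta_i\ge D^2/(6R).$$
Fix $0<\eta<D^2/(6R)$. By (A.1) and Markov's inequality,
$$P(\hat g_i\ne g_i^0\text{ for some }i)\le P(\mathcal E^c)+NP(\Delta_1>\eta)=o(1)+o(NT^{1-r}).$$
This is part (ii).

If $N=O(T^{r-1})$, then with probability tending to one $\mathcal E$ holds and all $\Delta_i\le\eta$. On that event every minimizer of (2) has the true memberships, up to labels. The feasible and infeasible problems then have the same solutions, which is part (i). ∎

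## Appendix B. Proofs for Section 3

### B.1 *The profiled criterion*

We partial out the functional covariate, as in Shin (2009). Put $\mathbb V=\mathbb R^d\times\hat V^G$ and $\vartheta=(\gamma,\beta_1,\ldots,\beta_G)$. For $u=(\delta,u_1,\ldots,u_G)\in\mathbb V$, write $u^{(g)}=(\delta,u_g)$. The function
$$F(\vartheta)=N^{-1}\sum_i\min_{\alpha\in\mathbb R}\ell_i(\alpha,\theta_{g_i^0})$$
is quadratic on $\mathbb V$. Denote its Hessian by $2H$ and its unconstrained minimizer by $\check\vartheta$. Let $\Lambda=\mathrm{diag}(I_d,\hat K,\ldots,\hat K)$ on $\mathbb V$, and let $\vartheta^*=(\gamma^0,\hat P\beta_1^0,\ldots,\hat P\beta_G^0)$.

**LEMMA 2:** *Under (A1)–(A7), with probability tending to one, for all $u\in\mathbb V$,*
$$\|Hu\|\ge c\|\Lambda u\|,\qquad\langle u,Hu\rangle\ge c\langle u,\Lambda u\rangle,\qquad\Lambda\succeq c\kappa_m\mathrm{Id}.$$
*Moreover, $\|\check\vartheta-\vartheta^*\|=o_p(1)$.*

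*Proof.* By (A4), $n^{-1/2}=o(\kappa_m)$, so Weyl's inequality gives the bound on $\Lambda$.

Let $S_i$ be the sample covariance operator of $(\epsilon,w)$ in family $i$, with divisor $T$. Its mean is $(1-T^{-1})\mathrm{cov}(\epsilon,w)$, and $E\|S_i-ES_i\|_{HS}^2=O(T^{-1})$. With $p_g=(1-T^{-1})N_g/N$, independence gives
$$N^{-1}\sum_{i:g_i^0=g}S_i=p_g\,\mathrm{cov}(\epsilon,w)+O_p(n^{-1/2}).\tag{B.1}$$
Using (A7) and replacing $K$ by $\hat K$, we get $\|H-H_0\|=O_p(n^{-1/2})$, where
$$\langle u,H_0u\rangle=\sum_gp_g\big\{\delta'\Sigma\delta+\langle u_g+\Psi\delta,\hat K(u_g+\Psi\delta)\rangle\big\}.$$
Since $\hat K$ commutes with $\hat P$, we have $H_0=J^*WJ$. Here
$$Ju=(\delta,u_1+\hat P\Psi\delta,\ldots,u_G+\hat P\Psi\delta),\qquad W=\mathrm{diag}(\Sigma',p_1\hat K,\ldots,p_G\hat K),$$
and $\Sigma'\succeq(1-T^{-1})\Sigma$. The norm of $J^{-1}$ is bounded. For $q\in\{1/2,1\}$, the triangle inequality gives
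$$\|\Lambda^qu\|\le C\|\Lambda^qJu\|\le C\|W^qJu\|.$$
This proves the first two inequalities for $H_0$. They pass to $H$ because $\|H-H_0\|=o_p(\kappa_m)$.

Put $\beta_g^\perp=(\mathrm{Id}-\hat P)\beta_g^0$. The range of $K$ is dense, so (A.3) implies $\|\beta_g^\perp\|=o_p(1)$. It also implies $\|K\beta_g^\perp\|=O_p(\kappa_m)\|\beta_g^\perp\|$. By (B.1) and (A7),
$$\|\nabla F(\vartheta^*)\|\le C\max_g\|K\beta_g^\perp\|+O_p(n^{-1/2})=o_p(\kappa_m).$$
Since $\nabla F(\vartheta^*)=2H(\vartheta^*-\check\vartheta)$, the last claim follows. ∎

### B.2 *Proof of Theorem 2*

All inequalities below hold with probability tending to one. Call family $i$ regular if $\Delta_i\le\eta$, for a small fixed $\eta$. By (A.1),
$$\rho:=N^{-1}\sum_i\Delta_i1\{\Delta_i>\eta\}=o_p(T^{1-r}).$$
Regular families are correctly classified. By (A7), $|\theta|^2\ge\gamma'\Sigma\gamma$, so (A.4) gives $\hat\gamma-\gamma^0=o_p(1)$. The constant coordinate of $v$ gives $\|\bar v_i-Ev\|\le\Delta_i$. Thus, for regular $i$,
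$$|\bar y_i-\langle\bar w_i,\hat\theta_{g_i^0}\rangle-\alpha_i^0|\le C(\Delta_i+\|\hat\gamma-\gamma^0\|)<c_0,\tag{B.2}$$
and hence $\hat\alpha_i=\bar y_i-\langle\bar w_i,\hat\theta_{g_i^0}\rangle$.

Let $Q(\vartheta)$ be (2) with the intercepts and labels held at their estimates. Put
$$u=\hat\vartheta-\check\vartheta,\qquad s=\{\nabla F(\hat\vartheta)-\nabla Q(\hat\vartheta)\}/2.$$
Regular families contribute nothing to $s$. For any other family, the residuals in both gradients have mean square at most $R(\|M\|+\Delta_i)\le C\Delta_i$. By the Cauchy–Schwarz inequality, for $h\in\mathbb V$,
$$|\langle s,h\rangle|\le\frac CN\sum_{i:\Delta_i>\eta}\Delta_i^{1/2}\max_g\Big(T^{-1}\sum_j\langle w_{ij},h^{(g)}\rangle^2\Big)^{1/2}\le C\rho\|h\|.\tag{B.3}$$

By (A8) and Lemma 2, $\check\vartheta-h$ is feasible whenever $\|h\|\le c_0/2$. The point $\hat\vartheta$ minimizes $Q$ over a convex set, and $\nabla Q(\hat\vartheta)=2(Hu-s)$. Therefore
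$$\langle Hu,u+h\rangle\le\langle s,u+h\rangle\qquad\text{for }\|h\|\le c_0/2.\tag{B.4}$$
Take $h$ of length $c_0/2$ in the direction of $Hu$. Since $\langle Hu,u\rangle\ge0$ and $\|u\|\le C$, we obtain $\|Hu\|\le C\rho$. Lemma 2 gives
$$\|\Lambda u\|=o_p(T^{1-r}).\tag{B.5}$$

Next put $Y=m^{-1}\{\|z\|^2+\sum_kf_k^2/(\kappa_k+\kappa_m)\}$. By (A4), $\sum_k\kappa_k/(\kappa_k+\kappa_m)\le Cm$. Hence (A3) and Minkowski's inequality give $EY^r\le C$. We have
$$\bar Y_i\le EY+1+|\bar Y_i-EY|\,1\{|\bar Y_i-EY|>1\},$$
so (A.1) and the uniform part of Lemma 1 give
$$\rho':=N^{-1}\sum_i\bar Y_i1\{\Delta_i>\eta\}=O_p(T^{1-r}).$$
By the Cauchy–Schwarz inequality and Lemma 2,
$$\langle w,u^{(g)}\rangle^2\le mY\{\|\delta\|^2+\langle u_g,(K+\kappa_m\mathrm{Id})u_g\rangle\}\le CmY\langle u,\Lambda u\rangle.$$
Now (B.3), and (B.4) with $h=0$, yield $\langle u,\Lambda u\rangle\le C(m\rho\rho'\langle u,\Lambda u\rangle)^{1/2}$. Consequently,
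$$\langle u,\Lambda u\rangle=o_p(mT^{2-2r}),\qquad\|u\|^2=o_p(m^{\chi+1}T^{2-2r}).\tag{B.6}$$

The comparison in Step 2 also gives $|\tilde\theta_g-\theta_g^0|=o_p(1)$, so the same argument applies to $\tilde\vartheta-\check\vartheta$. Thus (B.5) and (B.6) hold for $\hat\vartheta-\tilde\vartheta$. This proves parts (i) and (ii).

For part (iii), irregular families contribute at most $C\rho$. For a regular family in group $g$,
$$\hat\alpha_i-\tilde\alpha_i=-\bar z_i'(\hat\gamma-\tilde\gamma)-\langle\bar x_i,\hat\beta_g-\tilde\beta_g\rangle,\qquad\|\bar z_i\|\le C.$$
A variance calculation gives $N^{-1}\sum_i\bar x_i\otimes\bar x_i=K/T+O_p(n^{-1/2})$. Also $n^{-1/2}m^{\chi+1}\to0$ by (A4). So (B.6) implies
$$N^{-1}\sum_i\langle\bar x_i,\hat\beta_g-\tilde\beta_g\rangle^2=o_p\{(1+m/T)T^{2-2r}\},$$
and part (iii) follows by the Cauchy–Schwarz inequality. ∎

### B.3 *Proof of Corollary 1*

If $N=O(T^{r-1})$, then (A.1) gives $\max_i\Delta_i=o_p(1)$. With probability tending to one, $\rho=0$ and hence $\hat\vartheta=\check\vartheta$. Part (i) follows from Lemma 2, the bound $\|\beta_g^\perp\|=o_p(1)$ and (B.2).

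If $N/T^{2r-3}\to0$, then $T^{1-r}=o(n^{-1/2})$. Substituting this into Theorem 2 gives part (ii). ∎

### B.4 *Proof of Proposition 1*

In all three examples, there are two groups of asymptotically equal size, with $\beta_g^0=c_g\phi_1$, $c_1=1$ and $c_2=-1$. We take $\alpha_i^0=\gamma^0=0$, and the parameter sets are closed balls of radius 2 about zero. The scalar $z$ is an independent random sign. We set $\chi=6$ and $\nu=7r+1$. By (A.4), each fixed coordinate of $\hat\theta_g$ and $\tilde\theta_g$ in the population basis is consistent.

**Construction for (i) and (ii).** Put $N_1=T_1=1$. Choose a subsequence $(N_l,T_l)$, $l\ge2$, with
$$N_l\ge l^3T_l^{r-1},\qquad\log T_l\ge l+N_{l-1}T_{l-1}.$$
Let $P(U=l)=l^{-2}T_l^{-r}$ for $l\ge2$, and let $U=1$ otherwise. With further independent signs $\sigma,\tau,\omega,\zeta_2,\zeta_3,\ldots$, define
$$\xi=\sigma T_U^{1/2},\qquad\epsilon=2(1+\tau)\omega\xi,\qquad x=\xi\phi_1+\sum_{k\ge2}k^{-3}(\zeta_k+\tau\xi1\{U=k\})\phi_k.$$
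The scores are uncorrelated, $E|\xi|^{2r}<\infty$ and $1\le\kappa_1<2$. For $k\ge2$, $\kappa_k=k^{-6}(1+k^{-2}T_k^{1-r})$. All the assumptions hold, and $a(n;r)\sim T^{1-r}$ along the subsequence.

Work at $(N,T)=(N_l,T_l)$, and call an observation large if $U=l$. With probability tending to one, no observation has $U>l$. The operator $(v\otimes v)1\{U<l\}$ has Hilbert–Schmidt norm at most $C\log T$, and its mean is $M+O(T^{-1})$.

Independent centered Hilbert space vectors bounded by $b$ satisfy $P(\|\bar X\|\ge t)\le2\exp\{-Tt^2/(2b^2)\}$ (Pinelis, 1994, Theorem 3.5). Therefore
$$M_i=M+T^{-1}\sum_{j\text{ large}}v_{ij}\otimes v_{ij}+O_p(T^{-1/3}).\tag{B.7}$$
This holds uniformly in $i$ when $N$ is polynomial in $T$. For any $N$, it holds for one family with a single large observation, selected by looking only at the large observations. Indeed, the other observations of that family are conditionally independent with the law of $v$ given $U\ne l$.

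Consider a family in group $g$ with a single large observation, at which $\epsilon/\xi=e\in\{0,\pm4\}$. By (B.7), uniformly in $\alpha\in\mathcal A$,
$$\ell_i(\alpha,\hat\theta_h)=E\epsilon^2+\alpha^2+\kappa_1(c_g-c_h)^2+(e+c_g-c_h)^2+o_p(1).$$
The wrong label changes the loss by $4(\kappa_1+1+c_ge)+o_p(1)$. The family is thus misclassified exactly when $e=-4c_g$, that is, when $\tau=1$ and $\omega=-c_g$. In each group, the expected number of such families is asymptotic to $Nl^{-2}T^{1-r}/8$, which diverges.

**Part (i).** Let $i$ be the first such family in group 1. It exists with probability tending to one. By (B.7), its unconstrained intercepts are $o_p(1)$ and hence feasible, so
$$\sqrt T(\hat\alpha_i-\tilde\alpha_i)=\sqrt T\langle\bar w_i,\tilde\theta_1-\hat\theta_2\rangle=2\sqrt T\,\bar\xi_i+o_p(1).$$
The last step uses coordinatewise consistency, the boundedness of $\Xi$, and the bound $Ck^{-6}$ on the second moment of the $k$th coordinate of $\sqrt T\bar x_i$. By the central limit theorem, $\sqrt T\bar\xi_i$ converges in law to a random sign plus an independent $N(0,\kappa_1)$ variable. Hence $\hat\alpha_i-\tilde\alpha_i$ is not $o_p(T^{-1/2})$, whereas $a(n;r)=o(T^{-1/2})$.

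**Part (ii).** Here $m^7=o(T)$. By (B.6) and Lemma 2, both $\hat\vartheta$ and $\tilde\vartheta$ are within $o_p(1)$ of $\vartheta^*$, and so they are interior points. With probability tending to one, no family has more than four large observations. By (B.7), all intercepts are then interior too. Hence $\tilde\vartheta=\check\vartheta$ and $Hu=s$, and only misclassified families contribute to $s$.

Take $h=(0,\hat P\phi_l,0)$. Since $l\le\log T$ and $m$ grows as a power of $T$, (A.3) gives $\|\hat P\phi_l-\phi_l\|=o_p(l^{-6})$. We evaluate $N\langle s,h\rangle$ family by family.

* Families without a large observation are regular and contribute zero.
* Families with two to four large observations form a fraction $O_p(T^{2-2r})$, and each contributes $O(1)$.
* For a misclassified family with one large observation, the term $M$ in (B.7) contributes $O(l^{-6})$. The large observation contributes $\{4+o_p(1)\}l^{-3}$ if the family leaves group 1, and $\{2+o_p(1)\}l^{-3}$ if it enters group 1.

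Thus $\langle s,h\rangle=\{3/4+o_p(1)\}l^{-5}T^{1-r}$. On the other hand, (B.1) gives $\|Hh\|=O_p(l^{-6})$. Since $\langle s,h\rangle=\langle u,Hh\rangle$, we conclude that $\|u\|/T^{1-r}\to\infty$ in probability.

The $\gamma$ component of $u$ is $o_p(T^{1-r})$ by Theorem 2. Because the groups are separated, $d_H(\hat{\mathbf B},\tilde{\mathbf B})=\max_g\|u_g\|$ with probability tending to one. This proves the claim.

**Part (iii).** Let $x$ be Gaussian with eigenvalues $k^{-6}$, and let $\epsilon$ be an independent standard normal variable. Put $t_j=j\bmod2$. For each $T$, a family satisfies
$$|\epsilon_{ij}-1+2t_j|+\|x_{ij}-t_j\phi_1\|<1/T\qquad\text{for all }j$$
with positive probability. If $N$ grows fast enough, group 1 contains such a family with probability tending to one.

For this family, $y_{ij}=1-t_j+o(1)$. Label 2 with intercept 1 has loss $o_p(1)$, while label 1 has loss at least $1+o_p(1)$. Hence $\hat\alpha_i=1+o_p(1)$, whereas $\tilde\alpha_i=o_p(1)$ and $\alpha_i^0=0$. ∎
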